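# How to Forget: A Classification of Safe Replay Buffers for Policy Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay-based policy dual averaging stores advantage labels, averages them by regression, and reads the next policy off the average. A finite buffer must discard labels, so its eviction rule is part of the policy update. This work determines exactly which time-invariant eviction rules are sound. Let $w_j$ be the fraction of labels that survive $j$ rounds. Call a rule *safe* if, on every finite MDP, the limiting value gap is at most proportional to the label error plus the temperature. When labels are collected under a fixed distribution, a rule is safe if and only if the coefficients of $1/\sum_j w_jz^j$ are nonnegative from the quadratic term on. When labels are collected at the states the policy visits, as the dual-averaging objective prescribes, only exponential forgetting is safe. When only the actions taken are labeled, no rule that reuses labels across rounds is safe. In the first two settings, unsafe rules fail from an empty buffer with exact labels and an exact fit. This includes every first-in-first-out (FIFO) window of two or more rounds. We also show that long or growing FIFO windows can amplify arbitrarily small label errors into a constant gap at a fixed discount factor.

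## 1 Introduction

A replay buffer usually stores transitions, which stay valid however old they are. Recent actor updates store policy evaluations instead. Lazić et al. (2021) approximate POLITEX by regression on replayed returns. Peng, Gordon and Brantley (2026) develop this view into RDA2C, whose policy is the softmax of a score fitted to stored advantage labels. A stored evaluation describes a policy that is no longer in use, so deciding which labels to keep means deciding which algorithm to run.

Dual averaging keeps every label, while RDA2C keeps a FIFO window. Its analysis covers the difference by assuming that consecutive policies differ by $O(1/t)$. Its authors note that a window removes the mechanism behind this assumption, and they leave the assumption unverified. The basic question is therefore open even for tabular problems: *when does a buffer that forgets still lead to a good policy?*

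Adversarial online learning does not settle this question. Windowed learners can have linear regret against an adversary (Schneider and Vodrahalli, 2024), but a fixed MDP is not an adversary. A window of one round also has linear regret, and it gives policy iteration, which converges.

We answer the question for every time-invariant eviction rule with finite mean lifetime.

- **A complete classification.** For each of three ways of collecting labels, we give a necessary and sufficient condition for safety. For the state-weighted objective from which RDA2C is derived, survival must be geometric. Evicting uniformly at random is safe, and evicting the oldest label is not.
- **Failure without approximation.** Under fixed or state-weighted sampling, every unsafe rule cycles forever on some goal-reaching task. The cycle is reached from the uniform policy, and it persists under all sufficiently small label errors and temperatures.
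- **Longer FIFO windows do not restore the error bound.** At any discount above $1/2$, label errors of the order of the temperature can cause a constant gap. This holds for all long windows, including the schedule $W_t=\lfloor t^{2/3}\rfloor$ analyzed for RDA2C.

Earlier guarantees give sufficient conditions for particular averaging schemes (Appendix B). To our knowledge, no characterization over all eviction rules was known.

## 2 Preliminaries

We consider finite MDPs $(\mathcal S,\mathcal A,P,r,\rho_0,\gamma)$ with $|r|\le1$, $\gamma<1$, and an initial distribution $\rho_0$ of full support. Action sets may depend on the state, and $|\mathcal A|$ is their maximum size. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions. The discounted state distribution is $d^\pi$, and the Bellman evaluation and optimality operators are $T^\pi$ and $T$. Performance is measured by
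$$\operatorname{gap}(\pi)=\|V^\star-V^\pi\|_\infty .$$
The loss in expected return from $\rho_0$ lies between $\min_s\rho_0(s)\operatorname{gap}(\pi)$ and $\operatorname{gap}(\pi)$. Shannon entropy is denoted by $H$, and $(w*x)_t=\sum_{j\ge0}w_jx_{t-j}$.

## 3 Background

Regularized dual averaging maximizes accumulated linear feedback plus a regularizer (Nesterov, 2009; Xiao, 2010). In the policy-space form of Peng et al. (2026), round $k$ contributes $A^{\pi_k}$ with state weights $d^{\pi_k}$, and the regularizer is entropy. The maximizer is
$$\pi_{t+1}(\cdot\mid s)=\operatorname{softmax}\left(\frac1{\alpha_t}\,\frac{\sum_{k\le t}d^{\pi_k}(s)A^{\pi_k}(s,\cdot)}{\sum_{k\le t}d^{\pi_k}(s)}\right),\qquad \alpha_t=\lambda+\frac\beta t .$$
Squared-loss regression on stored labels estimates the weighted average in this formula. Once labels are evicted, each round is also weighted by the fraction of its labels still in the buffer.

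## 4 Dual Averaging with Eviction

### 4.1 Retention profiles

A *retention profile* is a sequence $1=w_0\ge w_1\ge\cdots\ge0$ with $|w|:=\sum_jw_j<\infty$. Here $w_j$ is the probability that a label is still present $j$ rounds after its first use. A FIFO window has $w_j=\mathbf 1[j<W]$. Overwriting uniformly random slots of a full buffer gives the geometric profile $w_j=q^j$.

Define the *inverse coefficients* $m_k$ by the formal power series
$$\sum_{k\ge0}m_kz^k=\Big(\sum_{j\ge0}w_jz^j\Big)^{-1}.$$
Thus $m_0=1$, $m_1=-w_1$ and $m_2=w_1^2-w_2$. The profile is geometric exactly when $m_k=0$ for all $k\ge2$.

### 4.2 The update and its three sampling designs

The buffer starts empty and $\pi_1$ is uniform. Round $t$ produces labels $\widehat A_t=A^{\pi_t}+\xi_t$ with $\|\xi_t\|_\infty\le\epsilon$. The population regression target and its readout at temperature $\alpha_t>0$ are
$$Z_t(s,a)=\frac{\sum_{k=1}^tw_{t-k}\,\nu_k(s,a)\,\widehat A_k(s,a)}{\sum_{k=1}^tw_{t-k}\,\nu_k(s,a)},\qquad \pi_{t+1}(\cdot\mid s)=\operatorname{softmax}\big(Z_t(s,\cdot)/\alpha_t\big).\tag{1}$$
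The weights $\nu_k$ say where labels are collected.

| Design | $\nu_k(s,a)$ | Labels are collected |
|---|---|---|
| Fixed | $\nu(s,a)>0$ | under a distribution that never changes |
| State | $d^{\pi_k}(s)$ | for all actions at visited states |
| Behavior | $d^{\pi_k}(s)\pi_k(a\mid s)$ | for the actions taken |

**Definition 4.1 (Safety).** A profile is *safe* for a design if every MDP has a constant $C$ such that
$$\limsup_{t\to\infty}\operatorname{gap}(\pi_t)\le C(\epsilon+\lambda)$$
for all $\epsilon,\lambda\ge0$, all label errors bounded by $\epsilon$, and all temperatures $\alpha_t\to\lambda$.

This is a weak requirement, since $C$ may depend arbitrarily on the MDP and the profile.

### 4.3 Connections to key baselines

**Connection to RDA2C.** The state design is the objective of Section 3 with eviction added. It is the target of the full-vector variant of RDA2C, and of the single-action variant after exact importance weighting. The behavior design is the target of the single-action variant without importance weights, which is the one Peng et al. (2026) analyze.

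**Connection to mirror descent.** With $w_1=0$, update (1) is softmax policy iteration. Under the fixed design, geometric profiles give the averaging of entropy-regularized natural policy gradient (Cen et al., 2022). Truncated geometric profiles give the averaging of StaQ (Davey et al., 2025). Those two methods use entropy-regularized labels.

## 5 Theoretical Analysis

Each step toward on-policy data shrinks the set of safe profiles.

**Theorem 5.1 (Classification).** *Let $w$ be a retention profile.*

*(a) It is safe for the fixed design if and only if $m_k\ge0$ for all $k\ge2$. In that case*
$$\limsup_{t\to\infty}\operatorname{gap}(\pi_t)\le\frac{2\epsilon+\lambda\ln|\mathcal A|}{(1-\gamma)^2}.$$

*(b) It is safe for the state design if and only if $w_j=q^j$ for some $q\in[0,1)$.*

*(c) It is safe for the behavior design if and only if $w_1=0$.*

The three classes are distinct. For example, $w_j=(j+1)2^{-j}$ has inverse series $(1-z/2)^2$, so it is safe for the fixed design only.

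An unsafe profile can lose almost the whole range of values.

**Theorem 5.2 (How unsafe profiles fail).** *Fix $\delta\in(0,1)$.*

*(i) Suppose $w$ violates the condition in (a) or (b), and use the corresponding design. There are an MDP with rewards in $\{0,1\}$, a round $N$, and $\epsilon_0>0$ such that*
$$\operatorname{gap}(\pi_t)\ge\frac{1-\delta}{1-\gamma}\tag{2}$$
*for every $t\ge N$, whenever all label errors and temperatures are at most $\epsilon_0$. In particular, (2) holds with exact labels.*

*(ii) Suppose $w_1>0$, and use the behavior design. There is a four-state MDP with rewards in $\{0,1\}$ such that, for all small $\epsilon>0$ and $\alpha_t\equiv\epsilon^2$, some errors bounded by $\epsilon$ make (2) hold in at least one of any two consecutive rounds.*

The three designs fail for different reasons.

- **Fixed design.** An action that stands still is labeled with nearly the value of the current policy. If recent policies together did better than every single alternative action, standing still gets the best score, although repeating it earns nothing. A coefficient $m_k<0$ with $k\ge2$ is exactly what permits this negative regret.
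- **State design.** Two states can weight the same rounds differently, so that each concludes the other is better. The policy then shuttles between them.
- **Behavior design.** The action of a deterministic policy has advantage zero. Switching to a good action therefore overwrites the evidence that it was good.

**Corollary 5.3 (No maximum age is safe).** *If $w_1>0$ and $w_j=0$ for some $j$, then $m_k<0$ for some $k\ge2$, and $w$ is unsafe for all three designs.*

The corollary covers every FIFO window with $W\ge2$. Power laws $w_j=(1+j)^{-p}$ with $p>1$ are also unsafe, since they have $m_2<0$.

The discount and tolerance in Theorem 5.2 depend on the profile. One might hope that a long FIFO window behaves well once the discount and temperature are fixed. The next result shows that it need not.

**Theorem 5.4 (Long and growing windows).** *For each $\gamma\in(1/2,1)$ there is $C_\gamma$ such that every $\lambda\in(0,1)$ admits a deterministic MDP with discount $\gamma$ and $|\mathcal A|\le C_\gamma$, and a length $W_0$, with the following property. Use the fixed or state design, $\alpha_t=\lambda+\beta/t$ with any $\beta\ge0$, and a FIFO window $W_t\equiv W\ge W_0$ or $W_t=\lfloor t^\zeta\rfloor$ with $0<\zeta<1$. Then some label errors of size at most $C_\gamma\lambda$, fixed in advance, force*
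$$\liminf_{t\to\infty}\operatorname{gap}(\pi_t)\ge1/2.$$

Under the fixed design, with the same MDP and errors, every geometric profile has limiting gap $O(\lambda)$ by Theorem 5.1(a). All proofs are in Appendix A.

## 6 Conclusion and Future Work

When a policy is represented by stored evaluations, the eviction rule decides whether the method is sound. Among the rules studied here, state-weighted dual averaging tolerates only memoryless forgetting. This suggests two changes to RDA2C: evict at random, and remove the action weights by labeling all actions or by importance weighting. By Theorem 5.1, neither change suffices alone, and together they make the population update safe.

Two questions remain open. The first is which unsafe profiles become harmless when stretched over many rounds at a fixed discount and temperature. The second is how the behavior design behaves with exact labels.

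## Appendix A. Proofs

The classification for the fixed and state designs has three layers.

1. *Safe profiles.* The sign condition rules out negative regret, and geometric weights make the policies almost monotone.
2. *Triggers.* For any other profile, a finite pattern of costs makes a small gadget choose a loop.
3. *A ring of triggers.* The loss from a loop is much larger than the costs that caused it. Copies of the gadget can therefore supply each other's costs inside one stationary MDP.

The behavior design and long windows are treated afterward.

Write $\widehat Q_t=Q^{\pi_t}+\xi_t$. Under the fixed and state designs, replacing $\widehat A_k$ by $\widehat Q_k$ in (1) changes $Z_t$ by a function of the state only. The policies are unchanged, so we make this replacement for those designs.

### A.1 Layer 1: safe profiles

Let $g=\limsup_t\operatorname{gap}(\pi_t)$ and $\bar\epsilon=2\epsilon+\lambda\ln|\mathcal A|$.

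**Proposition A.1.** *If $m_k\ge0$ for all $k\ge2$, then $g\le\bar\epsilon/(1-\gamma)^2$ under the fixed design.*

*Proof.* Let $\Omega_j=w_0+\dots+w_j\ge1$. The identity $\sum_{k=0}^tm_k\Omega_{t-k}=1$ gives
$$\sum_{k=2}^tm_k\le1-\Omega_t+w_1\Omega_{t-1}\le1.$$
Hence $\bar w=w/|w|$ and $\bar m=|w|\,m$ are absolutely summable and mutually inverse under convolution. Each sums to one.

Fix a state and suppress it from the notation. Define
$$\Phi(y)=\max_p\{\langle p,y\rangle+\lambda H(p)\},\qquad \Gamma(p,y)=\Phi(y)-\langle p,y\rangle-\lambda H(p)\ge0.$$
For $t\le0$, set $\widehat Q_t=0$ and let $\pi_t$ be uniform. Put $Y=\bar w*\widehat Q$. For $t\ge1$, the policy $\pi_{t+1}$ is the softmax of $Y_t$ at temperature $\alpha_t'=\alpha_t\Omega_{t-1}/|w|$, which tends to $\lambda$. Therefore
$$\Gamma(\pi_{t+1},Y_t)\le|\alpha_t'-\lambda|\ln|\mathcal A|\to0.\tag{3}$$
Since $\widehat Q=\bar m*Y$ and $\sum_k\bar m_k=1$,
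$$h_t:=\langle\pi_t,\widehat Q_t\rangle+\lambda H(\pi_t)=\sum_{k\ge0}\bar m_k\big[\Phi(Y_{t-k})-\Gamma(\pi_t,Y_{t-k})\big].$$
Only $\bar m_1$ can be negative, and the $\Gamma$ term it multiplies tends to zero by (3). Dropping the other $\Gamma$ terms and convolving with $\bar w$ gives
$$(\bar w*h)_t\le\Phi(Y_t)+o(1).\tag{4}$$

Let $u_t=\sum_{j<t}\bar w_jV^{\pi_{t-j}}$ and $\pi=\pi_{t+1}$. Then $(\bar w*h)_t\ge u_t-\epsilon$, and $Y_t$ is within $\epsilon+o(1)$ of $r+\gamma Pu_t$. By (3), (4) and $\Phi(y)\ge\max_ay(a)$,
$$\max\{u_t,Tu_t\}-\epsilon-o(1)\le\Phi(Y_t)\le T^\pi u_t+\epsilon+\lambda\ln|\mathcal A|+o(1).$$
Thus $T^\pi u_t\ge\max\{u_t,Tu_t\}-\bar\epsilon-o(1)$ at every state. The identity
$$V^\pi-T^\pi u_t=\gamma P^\pi(I-\gamma P^\pi)^{-1}(T^\pi u_t-u_t)$$
now yields $V^\pi\ge Tu_t-\bar\epsilon/(1-\gamma)-o(1)$. Since $\limsup_t\|V^\star-u_t\|_\infty\le g$, we obtain $g\le\gamma g+\bar\epsilon/(1-\gamma)$. ∎

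**Proposition A.2.** *Geometric profiles are safe for the state design.*

*Proof.* At each state, $Z_t=(1-\eta_t)Z_{t-1}+\eta_t\widehat Q_t$, where $\eta_t$ depends on the state but not on the action, and
$$\eta_t\ge\eta:=(1-q)(1-\gamma)\min_s\rho_0(s).$$
A softmax at temperature $\alpha$ is greedy up to $\alpha\ln|\mathcal A|$. Hence
$$\langle\pi_{t+1}-\pi_t,Z_t\rangle\ge-\alpha_t\ln|\mathcal A|,\qquad \langle\pi_{t+1}-\pi_t,Z_{t-1}\rangle\le\alpha_{t-1}\ln|\mathcal A|.$$
The recursion gives $\langle\pi_{t+1}-\pi_t,Q^{\pi_t}\rangle\ge-2\bar\epsilon/\eta-o(1)$. The left side is $T^{\pi_{t+1}}V^{\pi_t}-V^{\pi_t}$, so
$$V^{\pi_{t+1}}\ge V^{\pi_t}-b-o(1),\qquad b=\frac{2\bar\epsilon}{\eta(1-\gamma)}.$$

Let $\bar Q_t$ be the average defining $Z_t$, with the errors removed. Labels of age at least $j$ have total weight at most $(1-\eta)^j$, so the mean age plus one is at most $1/\eta$. Consequently
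$$Q^\star-\gamma g-o(1)\le\bar Q_t\le Q^{\pi_{t+1}}+b/\eta+o(1).$$
Also $\langle\pi_{t+1},\bar Q_t\rangle\ge\max_a\bar Q_t-\bar\epsilon-o(1)$. Together these give $g\le\gamma g+\bar\epsilon+b/\eta$, which bounds $g$ by a constant times $\bar\epsilon$. ∎

**Lemma A.3.** *If $w_1>0$ and $m_k\ge0$ for all $k\ge2$, then every $w_j$ is positive.*

*Proof.* Suppose $p$ is the last index with $w_p>0$. For $k\ge2$ we have $\sum_{j=0}^pw_jm_{k+p-j}=0$. All terms are nonnegative, so $m_k=0$. Then $w_j=w_1^j>0$ for all $j$, a contradiction. ∎

### A.2 Layer 2: triggers

A *gadget* is a finite set of states, each with a mass of at least one. Each action is an *exit* or a deterministic *move* to a gadget state. Every state has a *default* exit.

Rounds are indexed by the integers. A move always costs one, and exit $e$ costs $c_t(e)\in\mathbb R$ in round $t$. The *rest costs* $c(e)$ are zero for default exits and one for other exits. They apply in all rounds before a finite block of *pattern rounds*.

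Consider a deterministic policy without cycles in round $t$. Let $x_t(s,a)$ be the cost of the default exit at $s$, minus the total cost of playing $a$ and then following the policy. Let $D_t(s)=1$ under the fixed design. Under the state design, let $D_t(s)$ be the total mass of the states whose path visits $s$, including $s$ itself. The *scores* are
$$S_t(s,a)=\sum_{j\ge0}w_jD_{t-j}(s)\,x_{t-j}(s,a).$$
Default exits have score zero. They are played in all rounds before the pattern, which makes the other scores negative. From then on, round $t+1$ plays the maximizers of $S_t$.

The gadget is a *trigger* if three conditions hold:

- the maximizers of $S_t$ are unique in every pattern round;
- the policies of the pattern rounds have no cycles;
- the policy of the next round, called the *firing round*, has a cycle containing the target of every move.

We fix one state on this cycle and call it the *output*.

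**Lemma A.4.** *If $m_k<0$ for some $k\ge2$, a trigger exists for both designs. If $w$ is not geometric, a trigger exists for the state design.*

*Proof.* Set $x_t=-1$ for $t<0$. Since $w_0=1$, we can choose $x_0,\dots,x_k$ so that $(w*x)_0,\dots,(w*x)_k$ take any prescribed values. If $(w*x)_0=-\Lambda$ and the other values are fixed, then
$$x_k=-\Lambda m_k+\text{constant}.\tag{5}$$

*Case 1: some $m_k<0$ with $k\ge2$.* Take one state of mass one. It has a default exit of cost zero, a second exit of cost $-x_t$, and a self-loop. Prescribe the score of the second exit to be $-\Lambda$ at time $0$, $+1$ at time $k-1$, and $-1$ at the other times in $\{1,\dots,k\}$.

The default is played through round $k-1$, and the loop has score $-|w|$ through that round. Round $k$ plays the second exit. At the end of that round, the loop has score $x_k-|w|$. This is positive for large $\Lambda$ by (5), while the two exits score $0$ and $-1$. Round $k+1$ plays the loop.

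*Case 2: $w$ is not geometric, and $m_j\ge0$ for all $j\ge2$.* Then $m_k>0$ for some $k\ge2$. Also $w_1>0$, so all $w_j$ are positive by Lemma A.3.

Take states $s,s'$ of mass one, each with a move to the other. Add two feeder states of masses $M_1,M_2$, each with a move to $s'$. Every state has just one exit, and the exit of $s'$ always costs zero.

While $s'$ exits, we can make a feeder move in exactly one chosen round $t_0$. Set its exit cost so that its move has $x=|w|$ in round $t_0-1$, has $x=-|w|-1$ in round $t_0$, and has $x=-1$ otherwise. The move scores $1$ at time $t_0-1$. At time $t_0+j$ with $j\ge0$, it scores
$$-|w|+(|w|+1)w_{j+1}-|w|w_j\le-1.$$
Let the first feeder move in round $-1$ and the second in round $k$. The pattern rounds are $-2,\dots,k$.

Give the exit of $s$ cost $x_t+1$. While both $s$ and $s'$ exit, their moves have $x$-values $x_t$ and $-x_t-2$, and $D_t(s)=1$. Prescribe the score of the move at $s$ to be $-\Lambda$ at time $0$, $-1$ at times $1,\dots,k-1$, and $+1$ at time $k$. By (5), we can choose $\Lambda$ so that $-x_k-2>0$.

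At a time $0\le t<k$, the first feeder adds $-M_1w_{t+1}$ to the score of the move at $s'$. Choose $M_1$ large enough that these scores are all negative. At time $k$, the second feeder adds $M_2(-x_k-2)$. Choose $M_2$ large enough that this score is positive. Then $s$ and $s'$ both exit through round $k$, and both move in round $k+1$. ∎

### A.3 Layer 3: a ring of triggers

**Lemma A.5.** *If a trigger exists for a design, the conclusion of Theorem 5.2(i) holds for that design.*

*Proof.* Shift time so that the pattern rounds are $-K,\dots,-1$ and the firing round is $0$. For $t<0$, write $c_t(e)=c(e)+b_t(e)$, so that $b_t=0$ for $t<-K$. Adding one number to all exit costs in a round leaves $x_t$ unchanged, so we may assume $b_t\ge0$. Let
$$B=1+\max_{s,a}\sum_{t=-K}^{-1}D_t(s)\,|x_t(s,a)|.$$
Set $b_0(e)=B$ for non-default exits and $b_0(e)=0$ for default exits. Set $b_t=0$ for $t>0$, and let $B'=\max_{t,e}b_t(e)$.

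We will choose $N>K+1$ large, then $\kappa=1-\gamma$ small, then $n>K+1$ large. Constants in $O(\cdot)$ may depend on $w$, the trigger and $N$, but not on $\kappa$, $n$ or the round.

**The MDP.** There is an absorbing *goal* with reward one and an absorbing *sink*. All rewards outside the goal are zero.

There are $n$ copies $G_i$ of the trigger, indexed modulo $n$. The *firing rounds* of $G_i$ are the rounds $\tau\ge N$ with $\tau\equiv i\pmod n$, and $\tau_i$ is the first of them.

There are also *starter* states $y_1,\dots,y_{N-1}$, and $y_0$ denotes the goal. At $y_l$, one action *advances* to $y_{l-1}$. Another $\lceil2/\kappa\rceil$ identical actions *quit*, reaching the goal with probability $l\kappa$ and the sink otherwise.

Moves act within each copy as in the trigger. Exit $e$ of $G_i$ leads

- to the sink with probability $\kappa c(e)$;
- to the output of $G_{i-j}$ with probability $\kappa b_{-j}(e)$, for $0\le j\le K$;
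- if $\tau_i<N+K$, to $y_l$ with probability $\kappa(B'+b'_l-b'_{l+1})$ for $1\le l<N$, where $b'_l=b_{l-\tau_i}(e)$ for $l<N$ and $b'_N=0$;
- to the goal with the remaining probability.

The initial distribution is proportional to the masses, and states outside the copies have mass one.

**The planned policies.** Round 1 is uniform. From round 2 on, $y_l$ quits through round $l$ and advances afterward. For each firing round $\tau$ of $G_i$ and $-K\le h\le0$, that copy plays the trigger's round-$h$ policy in round $\tau+h$. All its other rounds are *rest rounds*, and in those after round 1 it plays its defaults.

We show that each planned policy is greedy, with a uniform margin, for the exact labels of the earlier planned policies. Identical quit actions are treated as one action.

**Labels and weights under the plan.** Let $v_t=\kappa V^{\pi_t}\in[0,1]$. Every exit reaches the goal with probability $1-O(\kappa)$, and a cycle has value zero. Hence
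$$1-v_t(\text{output of }G_i)=\mathbf 1[G_i\text{ fires in round }t]+O(\kappa),\qquad 1-v_t(y_l)=\mathbf 1[t\le l]+O(\kappa).$$
Substitute these into the exit probabilities. The sum over starters telescopes, and for an exit $e$ of $G_i$ we get
$$Q^{\pi_t}(s,e)=\frac1\kappa-1-c(e)-\sum_\tau b_{t-\tau}(e)-\ell_{i,t}+O(\kappa).$$
Here $\tau$ ranges over the firing rounds of $G_i$. The term $\ell_{i,t}$ is $B'(N-t)_+$ if $\tau_i<N+K$ and zero otherwise, so it is common to all exits of the copy.

Outside firing rounds, each move lowers the value by $1+O(\kappa)$ through discounting. For a non-default action $a$, the difference $Q^{\pi_t}(s,a)-Q^{\pi_t}(s,\text{default})$ is therefore

- $x_{t-\tau}(s,a)+O(\kappa)$ in the pattern rounds before $\tau$;
- at most $-1+O(\kappa)$ in rest rounds, including round 1;
- at most $-B$ in firing rounds, because moves then have value zero and non-default exits cost $1+B$.

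Under the state design, rescale $d^{\pi_t}$ to discounted visit counts started from the masses. The scale factor does not depend on $t$. Each copy is entered from at most $K+1$ copies, with probability $O(\kappa)$ per exit taken, so its total inflow is $O(\kappa)$ uniformly in $n$. Its weights thus agree with the trigger's up to $O(\kappa)$ in pattern rounds and in rest rounds after round 1. In round 1 they are at most a constant of the trigger plus $O(\kappa)$. In every round they lie between $1$ and $O(1/\kappa)$. Only $K$ copies lead to starters, so starter weights lie in $[1,N+1]$. Under the fixed design all weights are one.

Call $\sum_{k\le t}w_{t-k}\cdot\text{weight}_k\cdot\text{difference}_k$ the *MDP score* of an action. It equals the corresponding difference in $Z_t$, multiplied by a number between $1$ and $O(1/\kappa)$.

**Starters follow the plan.** At $y_{l+1}$, advancing beats quitting by $\gamma\big(v_t(y_l)/\kappa-l-1\big)$. For $t\le l$, this lies in $[-N,-\gamma/2]$, since $v_t(y_l)\le(l+\tfrac12)\kappa$. For $t>l$, it is $1/\kappa-O(1)$, which outweighs all earlier negative terms when $\kappa$ is small. The weighted sum is thus negative through round $l$ and positive afterward, as the plan requires.

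**Copies follow the plan.** First let $t$ be a rest round or a firing round of a copy. Each firing round $\tau\le t$ is more recent than its pattern rounds, and $w$ is nonincreasing. By the choice of $B$, these $K+1$ rounds together contribute at most $-w_{t-\tau}/2$ to each non-default MDP score. Each rest round $k$ contributes at most $-w_{t-k}/2$. All non-default MDP scores are therefore at most $-1/2$. The defaults are greedy in round $t+1$, as planned.

Now let $t$ be a pattern round before the firing round $\tau$. The MDP scores differ from the trigger's scores $S_{t-\tau}$ by $O(\kappa)$ plus a tail term.

- If $\tau$ is the copy's first firing round, the tail comes from rounds $k\le1$. It is at most $C_0\sum_{j\ge N-K-1}w_j$, where $C_0$ depends only on the trigger.
- Otherwise it comes from rounds $k\le\tau-n$, and it is at most $O(\kappa^{-2})\sum_{j\ge n-K}w_j$.

Choosing $N$, $\kappa$ and $n$ in that order makes the total error less than a quarter of the trigger's smallest margin. The planned action is then greedy in this case too.

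**Errors and temperature.** The MDP is now fixed, and the planned actions lead in $Z_t$ by some margin $\mu>0$ independent of $t$. Values and visitation distributions are Lipschitz in the policy, $w$ is summable, and the denominators in (1) are bounded below. So if all earlier policies are within $h$ of the plan in statewise $\ell_1$ distance, then $Z_t$ is within $C_1h+\epsilon_0$ of its planned value, with $C_1$ independent of $t$.

Take $C_1h\le\mu/8$, and then $\epsilon_0\le\mu/8$ with $2|\mathcal A|e^{-\mu/(2\epsilon_0)}\le h$. The margin stays at least $\mu/2$, so by induction every policy is within $h$ of the plan.

In each round $t\ge N$ some copy fires. Its output has planned value zero and optimal value $(1-O(\kappa))/(1-\gamma)$. Taking $\kappa$ and $h$ small enough gives (2). ∎

### A.4 The behavior design

*Proof of Theorem 5.2(ii).* Let $J$ be a large integer and $\gamma=1-1/J$. Use the goal and sink from above, and two more states $y$ and $s$. At $y$, one action leads to the goal and $J-1$ actions lead to the sink. At $s$, *advance* leads to $y$, and *quit* leads to the goal with probability $2/J$ and to the sink otherwise.

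Only the label of quit is perturbed, by $\xi_t\in\{\epsilon/2,\epsilon\}$. Call a quantity *negligible* if it is $O(e^{-c/\epsilon})$ for some $c>0$, uniformly in $t$.

At $y$, the goal action always has nonnegative advantage and the others have negative advantage. The goal action therefore always has probability at least $1/J$, so the others have advantage at most $-\gamma$. From round 2 on, their probability is negligible.

Hence $\Delta_t=Q^{\pi_t}(s,\text{advance})-Q^{\pi_t}(s,\text{quit})$ satisfies $\Delta_1=\gamma^2-2\gamma<0$ and $0<\Delta_t\le J$ for $t\ge2$. No transition enters $s$, so $d^{\pi_t}(s)$ is constant. With $p_t=\pi_t(\text{advance}\mid s)$,
$$p_t\,A^{\pi_t}(s,\text{advance})=p_t(1-p_t)\Delta_t=-(1-p_t)\,A^{\pi_t}(s,\text{quit}).\tag{6}$$

We choose the errors inductively so that the two entries of $Z_t(s,\cdot)$ always differ by at least $\epsilon/(8|w|)$, and advance never leads twice in a row. After round 1, quit leads by more than $|\Delta_1|$. Suppose the claim holds before round $t\ge2$. Since the temperature is $\epsilon^2$, the product $p_k(1-p_k)$ is negligible for $2\le k\le t$.

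If $p_t\le1/2$, the two choices of $\xi_t$ give values of $Z_t(s,\text{quit})$ at least $\epsilon/(4|w|)$ apart. One of them is at least $\epsilon/(8|w|)$ away from $Z_t(s,\text{advance})$, and we choose it.

If $p_t>1/2$, then $p_{t-1}\le1/2$. The denominators in (1) for advance and quit, divided by $d^{\pi_t}(s)$, are at least $1/2$ and $w_1/2$. Round 1 favors quit, and all later terms (6) are negligible. Up to negligible terms, $Z_t(s,\text{advance})\le0$ and $Z_t(s,\text{quit})\ge\epsilon/2$. Thus quit leads by at least $\epsilon/4$, which completes the induction.

Whenever quit leads, the next policy has value at most $2$ at $s$, up to a negligible term. The optimal value is $\gamma^2J\ge J-2$. This gives (2) for large $J$. ∎

### A.5 Final classification

Lemmas A.4 and A.5 prove Theorem 5.2(i). In both parts of Theorem 5.2, the MDP stays fixed while $\epsilon+\lambda\to0$. This proves necessity in Theorem 5.1.

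Propositions A.1 and A.2 prove sufficiency in (a) and (b). If $w_1=0$, then $Z_t=\widehat A_t$ under every design, so (a) gives sufficiency in (c). Corollary 5.3 follows from Lemma A.3 and Theorem 5.1. ∎

### A.6 Long and growing windows

A FIFO average cannot see an oscillation whose period equals the window. We build an MDP that amplifies such an oscillation from layer to layer.

*Proof of Theorem 5.4.* Choose $n\ge3$ with $\gamma>n/(2n-2)$. Let $\operatorname{cs}$ be the cosine rescaled to have period two.

**A base MDP.** The states are $(i,\sigma)\in\mathbb Z_n\times\{\pm1\}$ and the actions are $a\in\mathbb Z_{2n}$. At $(i,\sigma)$, put $\sigma'=\sigma$ if $a\equiv i\pmod n$, and $\sigma'=-\sigma$ otherwise. Action $a$ earns $\sigma'$ and leads to $(a\bmod n,\sigma')$.

For $\phi\in\mathbb R$, consider the state-independent policy
$$p_\phi(a)\propto\exp\big(\Lambda\operatorname{cs}(\phi-a/n)\big).$$
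At discount $\theta$, its value has the form $\sigma v_\phi(i)$, and its action values are $\sigma'\big(1+\theta v_\phi(a\bmod n)\big)$. Actions $a$ and $a+n$ are identical, so $v_\phi$ is smooth and $1$-periodic in $\phi$. By symmetry,
$$F(\theta)=\int_0^1\big(1+\theta v_\phi(i)\big)\,d\phi$$
does not depend on $i$. Clearly $F(0)=1$.

As $\Lambda\to\infty$, for almost every $\phi$ the policy concentrates on one action. In the limit, $v_\phi(i)$ is $1/(1-\theta)$ for one index $i$ and $-1/(1-\theta)$ for the others. Thus
$$F(\gamma)\to1-\frac{\gamma(n-2)}{n(1-\gamma)}<0.$$
Fix a large $\Lambda$, and then $\theta\in(0,\gamma)$ with $F(\theta)=0$. Every action value now integrates to zero over every unit interval of $\phi$.

**The MDP and the errors.** Unroll the base MDP into layers $h=0,\dots,L$ with discount $\gamma$. Multiply the rewards of layer $h$ by $c_h=(\theta/\gamma)^h$, and make layer $L$ absorbing with reward zero. Call $c_h$ times the base values and action values the *ideal* ones. Since $\gamma c_{h+1}=\theta c_h$, they satisfy the Bellman equations of $p_\phi$ in layers $h<L$.

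Let $\chi>0$ be small, and give each state in layer $h$ initial mass proportional to $\chi^{-h}$. The inflow to a state is then $O(\chi)$ times its own mass. So the weights of the state design are constant over time up to a factor $1+O(\chi)$.

Put $\phi_t=\sum_{k\le t}1/W_k$ and $I=\int_{-1/2}^{1/2}\operatorname{cs}(x)\,dx>0$. Use the errors
$$\xi_t(s,a)=\frac{\Lambda\lambda}{I}\operatorname{cs}\Big(\phi_t+\frac12-\frac an\Big).$$
As a function of the phase, this error integrates over $[\phi-1,\phi]$ to $\Lambda\lambda\operatorname{cs}(\phi-a/n)$.

A window average of a Lipschitz periodic function of $\phi_k$ is a Riemann sum for its integral over $[\phi_t-1,\phi_t]$. For constant windows, the error is $O(1/W)$. For $W_t=\lfloor t^\zeta\rfloor$ it is $o(1)$, because $W_k/W_t\to1$ uniformly over the window. Take $W_0\ge1/\chi$.

**Tracking the ideal values.** Define
$$E_h=\limsup_{t\to\infty}\ \max_{i,\sigma}\ \big|V^{\pi_t}(h,i,\sigma)-c_h\sigma v_{\phi_t}(i)\big|\big/c_h,$$
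so that $E_L\le1/(1-\theta)$. In layer $h<L$, the action values are asymptotically within $\theta c_hE_{h+1}$ of the ideal ones, whose integrals vanish. Hence
$$Z_t(s,a)=\Lambda\lambda\operatorname{cs}(\phi_t-a/n)+O(c_hE_{h+1}+\chi)+o(1),$$
with constants depending only on $\gamma$. Since $\alpha_t\to\lambda$, the policy $\pi_{t+1}$ in this layer is asymptotically within $O\big((c_hE_{h+1}+\chi)/\lambda\big)$ of $p_{\phi_{t+1}}$. The ideal action values are $O(c_h)$, so
$$E_h\le\theta\,(1+Cc_h/\lambda)\,E_{h+1}+C\chi/\lambda$$
for a constant $C$ depending only on $\gamma$.

The product $\prod_{h\ge0}(1+Cc_h/\lambda)$ converges, and $\theta<1$. Choosing $L$ large and then $\chi$ small gives $E_0\le1/2$.

The ideal values in layer $0$ come in pairs of opposite sign. In every round, some state of that layer therefore has value at most $1/2+o(1)$. Its optimal value is at least $1$, because every state before layer $L$ has an action with positive reward. ∎

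### A.7 Scope of the guarantee

The results concern the exact population target of the regression. The counterexamples therefore cannot be removed by more data or a richer score class. The positive results allow bounded label errors, but they do not analyze finite-buffer sampling or function approximation. The constant in Theorem 5.1(b) depends on $q$ and $\rho_0$. Clipped regression and time-varying rules such as reservoir sampling are not covered.

The counterexamples are worst-case constructions. Their large gaps occur at individual states, and the loss averaged over $\rho_0$ is positive but may be small. Theorems 5.2(ii) and 5.4 need nonzero label errors, while Theorem 5.2(i) does not.

Nothing here contradicts the conditional bound of Peng et al. (2026). Our examples violate its path stability assumption, which shows that the assumption does not follow from the update.

## Appendix B. Related Work

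**Averaging in policy optimization.** POLITEX averages all past evaluations (Abbasi-Yadkori et al., 2019; Lazić et al., 2021), and KL regularization with entropy averages them geometrically (Vieillard et al., 2020; Cen et al., 2022). The closest finite-memory result is that of Davey et al. (2025). They prove convergence for truncated geometric weights when the discarded weight is small in terms of $1-\gamma$. Their condition is sufficient and concerns one family of profiles. Theorem 5.1 gives necessary and sufficient conditions over all profiles, for safety at all discounts. The bound in part (a) has the classical form for approximate policy iteration (Bertsekas and Tsitsiklis, 1996), and the last step of Proposition A.1 is the classical argument.

**Monte Carlo control.** Tsitsiklis (2002) proves convergence under uniform updates, and Delattre and Fournier (2026) prove it for $\gamma<1/2$. Oliviers and Vinnicombe (2026a) show that the mean dynamics improve the policy monotonically when all actions at a state are updated equally often. Proposition A.2 is a perturbed form of their observation, and the new content of Theorem 5.1(b) is the converse. Oliviers and Vinnicombe (2026b) and Chen (2026) give counterexamples for Monte Carlo control with nonuniform updates. In the fixed-design case of Theorem 5.2(i), every pair is updated exactly and equally, so forgetting alone causes the failure.

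**Bounded recall and regret.** Schneider and Vodrahalli (2024) show that windowed mean-based learners have linear regret on adversarial reward sequences. Lemma A.5 supplies a step that such results lack: one stationary MDP generates the harmful sequence in response to the learner. Inequality (4) is a weighted analogue of the nonnegative regret of follow-the-regularized-leader (Gofer and Mansour, 2016). Combining convexity with sign conditions on a convolution operator is an idea from the multiplier theory of Zames and Falb (1968), where the required sign pattern is different.
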